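# Optimal complexity exponents for high-accuracy derivative-free nonsmooth optimization in fixed dimension $n\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to find a $(\delta,\varepsilon)$-stationary point, in the sense of Goldstein, of an $L$-Lipschitz function on a box. The dimension $n\ge4$ is fixed, and the cost may depend only polylogarithmically on $1/\delta$. We prove that the optimal exponent of $L/\varepsilon$ is $n-1$ for deterministic methods and $n/2$ for randomized methods. The lower bounds hold on cubes, for large $L/\varepsilon$ and for $\log(1/\delta)$ at least a constant multiple of $\log^2(L/\varepsilon)$, even if derivatives are available. If the output must lie within $\delta$ of a point with no descent steeper than $\varepsilon$, the exponent is $n-1$ for both kinds of derivative-free methods. Under a uniform Mangasarian–Fromovitz condition, an exact penalty extends the upper bounds to Lipschitz inequality constraints. There the exponents $n-1$ and $n/2$ are optimal already for reaching feasibility.

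**Key words:** Derivative-free optimization, Lipschitz optimization, Evaluation complexity, Dense search directions, Exact penalty functions

## 1. Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad x\in X=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}$$

where $l<u$ are finite, and $f$ and $g=(g_1,\dots,g_m)$ are Lipschitz functions known only through their values.

In [8], Fasano, Liuzzi, Lucidi and Rinaldi treat (1) by an exact penalty and by extrapolating linesearches. As in [2], the search directions are dense in the unit sphere. They remark that density appears to be unavoidable, generate the directions from deterministic sequences, and stop heuristically when the steplength reaches $10^{-13}$. This raises a quantitative question. What does a stationarity guarantee cost at so small a resolution $\delta$, and must one pay for a dense set of directions? Detecting slopes of size $\varepsilon$ calls for an $(\varepsilon/L)$-net of the sphere, which has about $(L/\varepsilon)^{n-1}$ elements.

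In [17, 5, 4], Goldstein stationary points [9] are computed from gradients, and in [14] from function values. All these bounds are proportional to $1/\delta$, and in high dimension this is unavoidable [11]. In [16], a linesearch with dense directions and noisy values is shown to test $O(\varepsilon^{1-n}\max\{\delta^{-p},\varepsilon^{-p/(p-1)}\})$ points, with $1<p\le2$. In [6, 12], deterministic methods are shown to need exponentially many queries in $n$. For fixed $n$, the lower bound of [6] has order $(L/\varepsilon)^{(n-2)/2}$, while its upper bound has order $(L/\varepsilon)^n/(\delta\varepsilon)$.

Here we determine the least exponent of $L/\varepsilon$ that is compatible with a polylogarithmic dependence on $1/\delta$. For $n\ge4$ it is the following (Theorem 2.3).

| Required output | Deterministic | Randomized |
|---|---|---|
| Goldstein stationary | $n-1$ | $n/2$ |
| Near a point with no descent steeper than $\varepsilon$ | $n-1$ | $n-1$ |

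In three cases, every method pays as much as for a dense set of directions. In the fourth, about the square root of this cost is necessary and sufficient.

The closest techniques come from smooth optimization in fixed dimension. Our deterministic method is the parallel trap of [3, 10] with a different mesh. In [15], random sampling, a short descent and the exploration of a component of low grid points are combined on a single grid; the sampling idea goes back to [1]. The lower bounds of [15] use nested rooms with hidden exits and, against deterministic methods, rooms that avoid earlier queries. The same devices appear below, but the results of [15] are expressed through the Lipschitz constant of the gradient and do not give the exponents above. There are two main new ingredients. One is an extrapolation that doubles a sufficient decrease with a *single* recursive call. The other is a family of functions with arbitrarily many nested scales whose Lipschitz constant and Goldstein slope bound do not depend on the number of scales.

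Section 2 contains the definitions and the main theorem. Section 3 presents the algorithms for bound constraints, and Section 4 the lower bounds. Section 5 treats nonlinear constraints, and Section 6 concludes. An Appendix contains the geometric proofs.

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\delta)$ for the open ball, and $a^+=\max\{0,a\}$. Interiors and boundaries of subsets of $X$ are relative to $X$. The positive constants $c$, $C$, and those in $O(\cdot)$, depend only on $n$.

## 2. Preliminary results

Until Section 5 we consider only bound constraints. The function $f$ is $L$-Lipschitz on $X$, and $L$ is known. Let $\Delta$ be the diameter of $X$, let $0<\varepsilon\le L$ and $0<\delta\le\Delta$, and set

$$\kappa=L/\varepsilon,\qquad \Lambda=\log(2\kappa\Delta/\delta).$$

For $x\in X$ define

$$D_\delta(x)=\{d: d_i\ge0\text{ if }x_i<l_i+\delta,\ \ d_i\le0\text{ if }x_i>u_i-\delta\},$$

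$$f^\circ_\delta(x;d)=\operatorname*{ess\,sup}_{y\in X\cap B(x,\delta)}\nabla f(y)^\top d .$$

Let $\partial_\delta f(x)$ be the compact convex set with support function $f^\circ_\delta(x;\cdot)$.

**Definition 2.1.** A point $x\in X$ is *$(\delta,\varepsilon)$-stationary* if $f_\delta^\circ(x;d)\ge-\varepsilon\|d\|$ for all $d\in D_\delta(x)$. It is *strongly $(\delta,\varepsilon)$-stationary* if some $x^*\in X\cap B(x,\delta)$ satisfies $f(z)\ge f(x^*)-\varepsilon\|z-x^*\|$ for all $z\in X$ near $x^*$.

Away from the bounds, the first notion is Goldstein's condition $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

**Lemma 2.2.** *A strongly $(\delta,\varepsilon)$-stationary point is $(\delta,\varepsilon)$-stationary.*

**Proof.** Every $d\in D_\delta(x)$ is feasible at $x^*$. Integrating along almost every nearby parallel segment in $X$ and using continuity gives $f(x^*+sd)-f(x^*)\le sf^\circ_\delta(x;d)$ for small $s>0$. The left side is at least $-\varepsilon s\|d\|$. □

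A deterministic method must succeed on every $f$, and its cost is its worst-case number of evaluations. A randomized method must succeed with probability at least $2/3$ on every $f$, and its cost is its worst-case expected number of evaluations. A *local oracle* returns the germ of $f$ at the query point, and hence all derivative information.

**Theorem 2.3.** *Let $n\ge2$.*

*(i) A deterministic method finds a strongly $(\delta,\varepsilon)$-stationary point at cost $O(\kappa^{n-1}\Lambda^n)$.*

*(ii) If $n\ge4$, a randomized method finds a $(\delta,\varepsilon)$-stationary point at cost $O(\kappa^{n/2}\Lambda^{n/2+2})$.*

*Suppose now that $X$ is a cube, $\kappa\ge C$ and $\log(\Delta/\delta)\ge C\log^2\kappa$.*

*(iii) Every deterministic method for $(\delta,\varepsilon)$-stationarity has cost at least $c\kappa^{n-1}$, even with a local oracle.*

*(iv) If $n\ge4$, every randomized method for $(\delta,\varepsilon)$-stationarity has cost at least $c\kappa^{n/2}$, even with a local oracle.*

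*(v) Every randomized method for strong $(\delta,\varepsilon)$-stationarity that uses only function values has cost at least $c\kappa^{n-1}$.*

The lower bounds apply with $\Lambda=O(\log^2\kappa)$. Therefore each entry of the table is the least $a$ for which a bound $\kappa^a\Lambda^{O(1)}$ holds, up to a constant, for all parameter values.

## 3. The bound-constrained case

### 3.1. A simple deterministic algorithm

The following scheme is that of [10], with the mesh adapted to Lipschitz functions.

> **Algorithm TRAP**
>
> **Data.** $x_0\in X$, $B_0=X$, $\bar k=n\lceil\log_{3/2}(2\sqrt n\Delta/\delta)\rceil$, $\sigma_k=k\varepsilon/\bar k$.
>
> **For** $k=0,\dots,\bar k-1$
>
> 1. Let $r$ be the length of a longest edge of the box $B_k$. Evaluate $f$ on nets of radius $r/(13\kappa\bar k)$ of the two cross-sections that divide this edge into thirds.
> 2. Let $x_{k+1}$ minimize $f$ among $x_k$ and the net points $z$ with $f(z)+\sigma_k\|z-x_k\|\le f(x_k)$.
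> 3. Obtain the closed box $B_{k+1}$ by removing an outer third of $B_k$ farthest from $x_{k+1}$.
>
> **End For.** Output $x_{\bar k}$.

**Proof of Theorem 2.3(i).** We show by induction that

$$f(z)+\sigma_k\|z-x_k\|>f(x_k)\quad\text{for all }z\in\partial B_k.\tag{2}$$

This is vacuous for $k=0$. If a point $z$ satisfies the inequality in (2), the triangle inequality gives $f(z)+\sigma_k\|z-x_{k+1}\|>f(x_{k+1})$. A net point that does not satisfy it has $f(z)\ge f(x_{k+1})$. Hence, on the whole new face,

$$f(z)+\sigma_k\|z-x_{k+1}\|\ge f(x_{k+1})-\frac{2\varepsilon r}{13\bar k}.$$

This face is at distance at least $r/6$ from $x_{k+1}$, so (2) holds for $k+1$.

Every $n$ iterations shrink the longest edge to at most $2/3$ of its length, so $B_{\bar k}$ has diameter at most $\delta/2$. By (2), a minimizer $x^*$ of $f+\varepsilon\|\cdot-x_{\bar k}\|$ over $B_{\bar k}$ is interior. It therefore satisfies Definition 2.1. Finally, there are $\bar k=O(\Lambda)$ iterations, each with $O((\kappa\bar k)^{n-1})$ evaluations. □

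### 3.2. A randomized algorithm with extrapolation

Set

$$J=\lceil\log_2(32\kappa\Delta/\delta)\rceil,\qquad b_j=2^j\frac{\varepsilon\delta}{16},\qquad\sigma_j=\frac\varepsilon8\Big(1-\frac jJ\Big),\qquad 0\le j\le J.$$

We call $z\in X$ a *$j$-move from $x$* if it gives the sufficient decrease

$$f(z)+\sigma_j\|z-x\|\le f(x)-b_j.$$

No $J$-move exists, because $b_J\ge2L\Delta$.

The algorithm keeps an iterate $\bar x$, a level $i$, and a relatively open set $\Omega\subseteq X$. With

$$S=\{z\in X:f(z)+\sigma_i\|z-\bar x\|\le f(\bar x)\},$$

a set familiar from Ekeland's principle [7], it maintains

$$\bar x\in\Omega,\qquad S\cap\partial\Omega=\emptyset.\tag{3}$$

The first procedure looks for a $0$-move. It learns a direction by online gradient descent, as in [4, 14], and truncates its trial steps at $\partial\Omega$. Fix a failure probability $\beta\in(0,1)$.

> **Descent Search** $(x)$
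>
> **Data.** $T=\lceil512n\kappa^2\log((2J+1)/\beta)\rceil$, $G=\sqrt nL$, $d_1=0$.
>
> **For** $k=1,\dots,T$
>
> 1. Set $s=\min\{\delta/2,\ \inf\{s'>0:x+s'd_k\notin\Omega\}\}$.
> 2. **If** $f(x+sd_k)\le f(x)-\varepsilon s/4$, **return** $x+sd_k$.
> 3. Set $\theta=s/(16\kappa\Delta)$. Draw $r\in[0,1]$ and $U\in X$ uniformly and independently, and put $w=(1-\theta)(x+rsd_k)+\theta U$.
> 4. For $a=1,\dots,n$, obtain $w^{a,+}$ and $w^{a,-}$ from $w$ by replacing $U_a$ with $u_a$ and $l_a$. Set $(v_k)_a=\big(f(w^{a,+})-f(w^{a,-})\big)/\big(\theta(u_a-l_a)\big)$.
> 5. Let $d_{k+1}$ be the projection of $d_k-v_k/(G\sqrt T)$ onto $\{d\in D_\delta(x):\|d\|\le1\}$.
>
> **End For.** Stop the whole algorithm and output $x$.

**Proposition 3.1.** *Let (3) hold and $x\in S\cap\Omega$. A point returned at Step 2 is a $0$-move from $x$ and lies in $S\cap\Omega$. If $x$ is not $(\delta,\varepsilon)$-stationary, the procedure outputs $x$ with probability at most $\beta/(2J+1)$.*

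**Proof.** We have $s>0$, and all evaluated points lie in $X$. A point that passes Step 2 lies in $S$, hence not on $\partial\Omega$. Thus it lies in $\Omega$ and $s=\delta/2$, which makes it a $0$-move.

Suppose that Step 2 fails at iteration $k$, and let $\bar v_k$ be the conditional mean of $v_k$. Integration in each coordinate gives $\bar v_k=\mathbb E\nabla f(w)$. Since $w$ has a density on $X\cap B(x,\delta)$, we have $\bar v_k\in\partial_\delta f(x)$. Integration in $r$ gives

$$\bar v_k^\top d_k\ge\frac{f(x+sd_k)-f(x)-2\theta L\Delta}{(1-\theta)s}\ge-\frac\varepsilon2 .$$

If $x$ is not stationary, fix a unit vector $d^*\in D_\delta(x)$ with $f^\circ_\delta(x;d^*)<-\varepsilon$. When all $T$ tests fail,

$$\sum_k\bar v_k^\top(d_k-d^*)\ge\varepsilon T/2.$$

On the other hand $\|v_k\|\le G$. Expanding $\|d_{k+1}-d^*\|^2$ and summing gives

$$\sum_kv_k^\top(d_k-d^*)\le G\sqrt T\le\varepsilon T/4.$$

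So the martingale $\sum_k(\bar v_k-v_k)^\top(d_k-d^*)$, stopped when the procedure returns, reaches $\varepsilon T/4$. Its increments are bounded by $4G$. By Azuma's inequality this has probability at most $\exp(-\varepsilon^2T/(512G^2))\le\beta/(2J+1)$. □

For $j\ge1$ put $h_j=b_{j-1}/(8L)$ and $r_j=8Jb_j/\varepsilon$. Divide the $a$th edge of $X$ into $\lceil\sqrt n(u_a-l_a)/h_j\rceil$ equal parts. This gives closed *$j$-cells* of diameter at most $h_j$. Two cells are adjacent if they intersect.

> **Extrapolation** $(j,x)$
>
> **Step 0.** **If** $j=0$, **return** Descent Search$(x)$.
>
> **Step 1.** Put $\varphi=f+\sigma_{j-1}\|\cdot-x\|$. Let $Q$ be the set of centers of $j$-cells in $B(x,r_j)$. Draw $M=\lceil\sqrt{|Q|}\rceil$ independent uniform points of $Q$. Let $y$ minimize $\varphi$ among $x$ and the drawn points that lie in $\Omega$.
>
> **Step 2.** Set $y'=$ Extrapolation$(j-1,y)$.
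>
> **Step 3.** Call a $j$-cell *low* if its center $z$ has $\varphi(z)\le\varphi(y)-b_{j-1}/2$. Starting from a cell containing $y'$, visit its component of low cells by breadth-first search. As soon as the center of a visited cell is a $j$-move from $x$, **return** it.
>
> **Step 4.** If the component is exhausted, let $W$ be the union of its cells. Set $\Omega=\operatorname{int}W$, $\bar x=y'$ and $i=j-1$. Abandon all pending calls and resume the main loop.

> **Algorithm FLOOD**
>
> **Data.** $\bar x\in X$, $\Omega=X$, $i=J$.
>
> **Repeat** $\bar x=$ Extrapolation$(i,\bar x)$.

**Proposition 3.2.** *Algorithm FLOOD maintains (3). It stops after at most $2J+1$ calls from the main loop.*

**Proof.** Assume (3). We first show, by induction on $j\le i$, that a call with $x\in S\cap\Omega$ can only return a $j$-move in $S\cap\Omega$. The case $j=0$ is Proposition 3.1.

Let $j\ge1$ and write $b=b_{j-1}$. Since $\sigma_{j-1}\ge\sigma_i$, the set $\{\varphi\le f(x)\}$ is contained in $S$. Hence $y\in S\cap\Omega$. By induction $y'\in S\cap\Omega$, and

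$$\varphi(y')\le\varphi(y)-b\le f(x)-b.\tag{4}$$

On each cell $\varphi$ varies by at most $2Lh_j=b/4$. So the starting cell is low, and every low cell lies in $S$. The visited cells form a connected subset of $S$ containing $y'$. By (3) they lie in $\Omega$, which completes the induction.

Suppose that Step 4 is reached. The new set $S$ is contained in $\{\varphi\le\varphi(y')\}$. If a point of this set lies in $W$, then by (4) every cell containing it is low, and so belongs to the component. The point is therefore interior to $W$. This proves (3) for the new state.

No center in $W$ is a $j$-move from $x$, so $\varphi>f(x)-2b-b/4$ on $W$. Until Step 4 is reached again, each completed call from the main loop stays in $W$ and lowers this function $\varphi$ by at least $b$. By (4), at most one such call is completed. The next call either stops the algorithm or lowers $i$. Thus there are at most two calls at each level below $J$, and one at level $J$. □

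**Proposition 3.3.** *With probability at least $1-\beta$, Algorithm FLOOD outputs a $(\delta,\varepsilon)$-stationary point. Its expected number of evaluations is*

$$O\big(J^2(\kappa J)^{n/2}+J\kappa^2\log(J/\beta)\big).$$

**Proof.** Each call from the main loop performs one Descent Search. Propositions 3.1 and 3.2 give the success probability and the second term.

It remains to bound the cost of Steps 1 and 3, which are executed $O(J^2)$ times. Since $r_j/h_j=128\kappa J$, we have $|Q|=O((\kappa J)^n)$. Let $z$ be the center of a visited cell, and suppose that it is not a $j$-move. Then $z\in\Omega$ and $\varphi(z)<\varphi(y)\le f(x)$. Consequently $(\sigma_{j-1}-\sigma_j)\|z-x\|<b_j$, that is, $z\in Q$.

Order $Q\cap\Omega$ by increasing $\varphi$. Its $k$th point can have a value below $\varphi(y)$ only if none of the first $k$ points was drawn. Given the history before Step 1, the expected number of such points is at most

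$$\sum_{k=1}^{|Q|}(1-k/|Q|)^M\le\frac{|Q|}{M+1}\le\sqrt{|Q|}.$$

At most one further cell is visited, and each visit requires at most $3^n$ evaluations. □

Taking $\beta=1/3$ proves Theorem 2.3(ii).

## 4. Lower bounds

### 4.1. The hard functions

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and call $t$ the *time*. In this section and the Appendix, $|\cdot|$ is the maximum norm on $\mathbb R^{n-1}$. Our functions decrease along a narrow valley that follows a path $y=\gamma(t)$. Terraces attached to the path slope backwards in time and conceal its continuation.

Let $X=[-12,12]^n$, let $A$ be large in terms of $n$, and take a complete binary tree of depth $N=\lceil n\log_2A\rceil$. A node $\nu$ of depth $j$ has scale $\ell_\nu=(100/A)^j$. Put

$$h=\frac{(100/A)^N}{3A},\qquad\text{and assume }0<\delta\le h/10.$$

We use two models, both with $200\le q\le A/200$.

- **Model D** ($n\ge2$): $q=A/200$, $K=\{1,\dots,n-1\}$, and each $Z_\nu\subseteq[0,1]^{n-1}$ is nonempty and compact.
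- **Model R** ($n\ge4$): $q=A^{n/(2n-2)}$, $K=\{n-1\}$, and $Z_\nu=[0,1]^{n-2}\times\{0\}$.

Each node has a birth time $t_\nu$ and an *age* $\tau=t-t_\nu$. The root is born at time $0$ and never dies. Every other node is alive for $0\le\tau\le q\ell_\nu$. The birth times and the path, with $\gamma(0)=0$, are defined by the following rules, in which $\ell=\ell_\nu$.

1. A non-leaf node has a parameter $\omega_\nu=(\omega^0,\omega')\in[0,1]\times[0,1]^{n-1}$. Its first child is born at age $\ell$. During the ages $[2\ell,3\ell]$ we set $\gamma'=\omega'$. Its second child is born at age $(3+\omega^0)\ell$.
2. A non-root node has a parameter $\zeta_\nu\in Z_\nu$. During the ages $[5\ell,q\ell]$ we set $\gamma'=\zeta_\nu$.
3. In Model R, a non-root node also has a parameter $\chi_\nu\in[1/4,1/2]$. During the ages $[(1-\chi_\nu)q\ell,q\ell]$, its *exit phase*, the last component of $\gamma'$ is changed from $0$ to $1$.

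At all other times $\gamma'=0$. A child lives for at most $\ell/2$, so the rules for different nodes do not overlap. All components of $\gamma'$ lie in $[0,1]$, and $\gamma$ is constant after time $9/2$. Put $y_\nu=\gamma(t_\nu)$. While a non-root node $\nu$ is alive and before its exit phase, if any,

$$|(\gamma(t)-y_\nu-\tau\zeta_\nu)_k|\le10\ell_\nu\qquad(k\in K).\tag{5}$$

For $\zeta\in Z_\nu$, let $\psi_{\nu,\zeta}(x)$ be the maximum of $0$ and the following affine functions:

- the *cone terms* $\pm(y-y_\nu)_k-2\tau-h$, for $1\le k\le n-1$;
- the *side terms* $\pm(y-y_\nu-\tau\zeta)_k-20\ell_\nu$, for $k\in K$;
- the *end term* $\tau-q\ell_\nu$.

For the root we keep only the cone terms. With $e(x)=y-\gamma(t)$, define the terraces and the valley by

$$F_{\nu,\zeta}(x)=t-2t_\nu+2Ah+A\psi_{\nu,\zeta}(x),$$

$$P(x)=\max\{-t,t-12\}+A(|e(x)|-h)^+ .$$

Let $f$ be the minimum of all these *pieces*. It is $3A$-Lipschitz. A piece is *active* at $x$ if its value there is $f(x)$. For a non-root node put

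$$H_{\nu,\zeta}=\{\psi_{\nu,\zeta}<\ell_\nu\},\qquad H_\nu=\bigcup_{\zeta\in Z_\nu}H_{\nu,\zeta}.$$

**Proposition 4.1.** *For every $x\in X$ with $f(x)>-5$, there is $V\in D_\delta(x)$ with $\|V\|\le2\sqrt n$ and $f_\delta^\circ(x;V)\le-1$.*

**Proof.** See Appendix A. □

Number the leaves in order of birth. Let $T_k$ be the death time of leaf $k$, and let $f_k$ be the minimum of the terraces of nodes born no later than leaf $k$. The *stage-$k$ answer* at $x$ is the germ of $f_k$ if $t>T_k$, and the germ of $\min\{f_k,P\}$ otherwise. We call $x$ *exposed at stage $k$* if $t>T_k$ and either $P$ or a terrace of a node born after leaf $k$ is active at $x$.

**Lemma 4.2.** *(i) Let $\nu$ be a non-root node. If a terrace of $\nu$ or of a descendant is active at $x$, then $x\in H_\nu$. In Model D the same holds if $P$ is active at $x$ and $\nu$ is alive at time $t$.*

*(ii) If $x$ is not exposed at stage $k$, then the stage-$k$ answer is the germ of $f$, and $f(x)\ge-9/2$.*

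*(iii) Let $t>T_k$. Let $\pi$ be the deepest ancestor of leaf $k$ alive at time $t$, let $\tau$ be its age, and let $\mu$ be its child leading to leaf $k$. If a terrace of a node born after leaf $k$ is active at $x$, then*

- *(a) $\mu$ is the first child of $\pi$, and $x\in H_{\mu'}$ for the second child $\mu'$.*

*If $P$ is active at $x$, then one of the following holds:*

- *(b) $\pi$ is the root or $\tau\le6\ell_\pi$, and $|e(x)|\le\ell_\mu$;*
- *(c) $\pi$ is not the root, $\tau>6\ell_\pi$, and $|e(x)|\le3\tau/A$;*
- *(d) the model is R, $\pi$ is in its exit phase, and $|e(x)|\le\ell_\pi$.*

**Proof.** See Appendix A. □

### 4.2. Counting evaluations

**Proposition 4.3.** *In Model R, draw all parameters independently and uniformly. A method that makes at most $cA^{n/2}$ local queries outputs a point with $f<-9/2$ with probability at most $1/3$.*

**Proof.** Fix the random seed of the method. Suppose that it makes $T<2^N$ queries, and regard its output as query $T+1$. Run it with the stage-$k$ answer given to its $k$th query $x_k$. Let $\mathcal H_k$ consist of the parameters used up to the birth of leaf $k$. The stage-$k$ answer is determined by $x_k$ and $\mathcal H_{k+1}$. By induction, $x_k$ is determined by $\mathcal H_k$.

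Condition on $\mathcal H_k$, and suppose that $x_k$ has time $t>T_k$. Then $x_k$, $\pi$ and $\mu$ are fixed. The parameters $\zeta_\mu,\chi_\mu,\zeta_\pi,\chi_\pi$ are still uniform, and so is $\omega_\pi$ if $\mu$ is the first child. We bound the four events of Lemma 4.2(iii), each time conditioning on all parameters not mentioned.

(a) Through $\omega_\pi$, the point $(t_{\mu'},y_{\mu'})$ is uniform on a cube of side $\ell_\pi$. The set $H_{\mu'}$ is the translate by this point of a fixed set of volume $O(q^{n-1}\ell_\mu^n)$. The probability is $O(q^{n-1}A^{-n})$.

(b) Through $\zeta_\mu$ and $\chi_\mu$, the point $\gamma(t)$ is uniform on a box with sides at least $q\ell_\mu/4$. The probability is at most $(8/q)^{n-1}$.

(c) Through $\zeta_\pi$, the first $n-2$ components of $\gamma(t)$ are uniform on a cube of side $\tau-5\ell_\pi\ge\tau/6$. The probability is at most $(36/A)^{n-2}$.

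(d) This event requires $\tau\ge q\ell_\pi/2$. It confines each of the $n-2$ free components of $\zeta_\pi$ to an interval of length $8/q$, and $\chi_\pi$ to an interval of length $2/q$. The probability is at most $(8/q)^{n-1}$.

Since $q^{n-1}=A^{n/2}$ and $n-2\ge n/2$, the point $x_k$ is exposed at stage $k$ with probability $O(A^{-n/2})$. For small $c$, with probability at least $2/3$ no query is exposed at its stage. By Lemma 4.2(ii), the run is then the true run on $f$, and its output has $f\ge-9/2$. □

**Proposition 4.4.** *For every deterministic method that makes at most $cA^{n-1}$ local queries, there is a function of Model D on which its output has $f\ge-9/2$.*

**Proof.** Again regard the output as query $T+1\le2^N$. We choose the parameters in $2^N$ stages, keeping every $Z_\nu$ of measure at least $1/2$. For first children we take $Z_\nu=[0,1]^{n-1}$.

At stage $k$, everything up to the birth of leaf $k$ is fixed. We receive $x_k$ if the method has not finished. Let $\nu$ be the next node to be born, which is a second child; after the last leaf put $t_\nu=\infty$. We choose the parameters used between the birth of leaf $k$ and time $t_\nu$ so that:

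1. no query received so far, with time in $(T_k,t_\nu]$, satisfies (b) or (c) of Lemma 4.2 for leaf $k$;
2. if $\nu$ exists, the compact set $Z_\nu$ of those $\zeta\in[0,1]^{n-1}$ for which $H_{\nu,\zeta}$ contains no query received so far has measure at least $1/2$.

We then give the stage-$k$ answer to $x_k$.

To see that the choice is possible, draw the new parameters independently and uniformly from their ranges. Their densities are at most $2$. The computations (b) and (c) above now involve all $n-1$ components of $\zeta_\mu$ or $\zeta_\pi$. So each query violates condition 1 with probability $O(A^{1-n})$.

For each fixed $\zeta$, the set $H_{\nu,\zeta}$ has volume $O(q\ell_\nu^n)$. As in (a), it contains a given query with probability $O(qA^{-n})=O(A^{1-n})$. By Fubini's theorem and Markov's inequality, condition 2 fails with probability $O((T+1)A^{1-n})$. For small $c$, both conditions can therefore be met.

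Consider the final function and a query $x_i$ with time $t>T_i$. Every node born after leaf $i$ equals or descends from the node $\nu$ of some stage $k\ge i$. By condition 2 and Lemma 4.2(i), none of its terraces is active at $x_i$.

Suppose that $P$ is active at $x_i$. Let $k\ge i$ be the last index with $T_k<t$, and let $\nu$ be the node of stage $k$. If $t\le t_\nu$, Lemma 4.2(iii) contradicts condition 1. Otherwise $t_\nu<t\le T_{k+1}$, so $\nu$ is alive at time $t$, and Lemma 4.2(i) contradicts condition 2.

Thus no query is exposed at its stage, and Lemma 4.2(ii) concludes the proof. □

**Proof of Theorem 2.3(iii) and (iv).** Rescale so that $X=[-12,12]^n$, $\varepsilon=1/(3\sqrt n)$ and $L=3A$, where $A=\kappa/(9\sqrt n)$. Since $\log(1/h)=O(\log^2A)$, the hypothesis on $\delta$ gives $\delta\le h/10$. By Proposition 4.1, every $(\delta,\varepsilon)$-stationary point has $f\le-5$. Proposition 4.4 now gives (iii).

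A randomized method of cost at most $T/4$, truncated after $T$ queries, succeeds with probability at least $2/3-1/4>1/3$. Hence Proposition 4.3 gives (iv). □

**Proof of Theorem 2.3(v).** We use a hidden channel, in the spirit of [13]. Rescale so that $X=[-1,1]^n$, $\varepsilon=1/2$ and $L=A+1$. The hypothesis gives $\delta\le1/A$. For a uniformly random unit vector $v$, let

$$f_v(x)=\min\big\{\|x\|,\ \|x-v\|-1+A\operatorname{dist}(x,[0,v])\big\}.$$

Let $x\ne v$. If the second term attains the minimum, then $f_v$ decreases at rate at least $1$ towards $v$. Otherwise $x\neq0$, and $f_v$ decreases at rate $1$ towards $0$. So a strongly stationary point lies within $\delta$ of $v$.

If $f_v(x)\ne\|x\|$, then $\operatorname{dist}(x,[0,v])<2\|x\|/A$. For fixed $x$ this has probability $O(A^{1-n})$, and so does $\|x-v\|<\delta$. Fix the seed and run the method on $\|\cdot\|$. A union bound over its queries and output shows that it succeeds on $f_v$ within $T$ queries with probability $O((T+1)A^{1-n})$. Truncation as above completes the proof. □

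## 5. The nonlinearly constrained case

### 5.1. Assumption

We return to (1). Let $f$ be $L_f$-Lipschitz and each $g_i$ be $L_g$-Lipschitz. Let $I_\delta(x)$ be the set of indices $i$ such that $g_i\ge0$ somewhere in $X\cap B(x,\delta)$.

**Assumption 1 (uniform MFCQ).** *There are $\eta\in(0,L_g]$ and $\delta_0\in(0,\Delta]$ such that every infeasible $x\in X$ admits a unit vector $d\in D_{\delta_0}(x)$ with $(g_i)^\circ_{\delta_0}(x;d)\le-\eta$ for all $i\in I_{\delta_0}(x)$.*

Such constants exist whenever the pointwise Mangasarian–Fromovitz condition used in [8] holds on the compact set $\{x\in X:\max_ig_i(x)\ge0\}$. Indeed, by upper semicontinuity of the generalized gradients, the direction at each point works with a positive margin in a neighborhood. A finite subcover and its Lebesgue number then give $\eta$ and $\delta_0$.

### 5.2. The penalty approach

We use the penalty function of [8], with a weight chosen from the known constants:

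$$Z=f+\rho\sum_{i=1}^mg_i^+,\qquad\rho=(L_f+2\varepsilon)/\eta .$$

**Proposition 5.1.** *Let Assumption 1 hold and $\delta\le\delta_0$. If $x$ is $(\delta,\varepsilon)$-stationary for $Z$, then $B(x,\delta)$ contains a feasible point. Moreover, there are $\lambda_i\in[0,\rho]$, vanishing outside $I_\delta(x)$, and*

$$\xi\in\partial_\delta f(x)+\sum_i\lambda_i\partial_\delta g_i(x)$$

*such that $\xi^\top d\ge-\varepsilon\|d\|$ for all $d\in D_\delta(x)$. Such a point can be found at the costs in Theorem 2.3(i) and, for $n\ge4$, (ii), with $\kappa=(L_f+m\rho L_g)/\varepsilon$.*

**Proof.** Almost everywhere, $\nabla Z=\nabla f+\rho\sum_{i:g_i>0}\nabla g_i$. If the ball contained no feasible point, the direction of Assumption 1 would give $Z^\circ_\delta(x;d)\le L_f-\rho\eta=-2\varepsilon$, a contradiction.

The same formula shows that $\partial_\delta Z(x)$ lies in the compact convex set $\partial_\delta f(x)+\sum_{i\in I_\delta(x)}[0,\rho]\,\partial_\delta g_i(x)$. The minimax theorem on $\partial_\delta Z(x)\times\{d\in D_\delta(x):\|d\|\le1\}$ gives $\xi$. Finally, $Z$ is $(L_f+m\rho L_g)$-Lipschitz. □

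For $f=0$ and $m=1$ we get $\kappa=2L_g/\eta$. The exponents cannot be lowered even in this case.

**Corollary 5.2.** *Let $X$ be a cube, $m=1$, $L_g/\eta\ge C$ and $\log(\Delta/\delta_0)\ge C\log^2(L_g/\eta)$. Under Assumption 1, finding a point within $\delta_0$ of the feasible set costs at least $c(L_g/\eta)^{n-1}$ for deterministic methods if $n\ge2$, and at least $c(L_g/\eta)^{n/2}$ for randomized methods if $n\ge4$.*

**Proof.** After rescaling, let $g$ be a function of Section 4.1 plus $5$, with $L_g=3A$, $\eta=1/(2\sqrt n)$ and $\delta_0\le h/10$. Proposition 4.1 gives Assumption 1. A point within $\delta_0$ of the feasible set has $g\le3A\delta_0<1/2$. Propositions 4.3 and 4.4 now apply as before. □

## 6. Conclusions

For fixed $n\ge4$ and polylogarithmic dependence on $1/\delta$, we have determined the optimal exponent of $L/\varepsilon$ for two notions of stationarity, with and without randomization. Deterministic methods, including those driven by Halton or Sobol sequences, pay the cost of a dense set of directions in the worst case. Randomization lowers the exponent to $n/2$ for Goldstein stationarity, but does not lower it for strong stationarity.

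These are worst-case results whose constants grow rapidly with $n$. We have not determined the optimal powers of $\Lambda$, nor the randomized Goldstein exponent for $n=2,3$.

## A. Geometry of the hard functions

Put $\psi_\nu=\min_{\zeta\in Z_\nu}\psi_{\nu,\zeta}$. For a node $\pi$ with age $\tau$ define

$$C_\pi=\{x:\tau\le5\ell_\pi,\ |y-y_\pi|\le2\tau\},\qquad I_\pi=t_\pi+[0.9\ell_\pi,\,4.6\ell_\pi].$$

On $C_\pi$ every $\psi_{\pi,\zeta}$ vanishes, and every side term is at most $-5\ell_\pi$. The interval $I_\pi$ contains the lives of all descendants of $\pi$.

**Lemma A.1.** *(i) No terrace of $\nu$ is active at $x$ if $t<t_\nu$ or $|e(x)|<3h$.*

*(ii) If $\nu$ is a child of $\pi$, then $C_\nu\subseteq H_\nu$, and the $2\delta$-neighborhood of $H_\nu$ lies in $C_\pi$.*

*(iii) If a terrace of a non-root node $\nu$ is active at $x$, then $x\in H_\nu$.*

*(iv) Let $P$ be active at $x$. If $t\in I_\pi$ and $\nu$ is a child of $\pi$, then $|e(x)|\le\ell_\nu/5$. If $t\ge1$, then $|e(x)|\le3h+12/A$.*

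**Proof.** (i) If $t<t_\nu$, the cone terms give $\psi_\nu\ge|e|+(t_\nu-t)-h$. Hence $F_{\nu,\zeta}-P\ge Ah+(A-2)(t_\nu-t)>0$. If $t\ge t_\nu$ and $|e|<3h$, then $P<t-2t_\nu+2Ah\le F_{\nu,\zeta}$.

(ii) Suppose that $s,s'\in I_\pi$, $0\le\theta\le\ell_\pi/10$, and

$$|y-\gamma(s)|-2(t-s)-h\le\theta,\qquad t\le s'+\theta.\tag{6}$$

Since $|\gamma(s)-y_\pi|\le s-t_\pi$, we obtain

$$t-t_\pi\le4.7\ell_\pi,\qquad|y-y_\pi|\le2(t-t_\pi)-0.7\ell_\pi.\tag{7}$$

So the $2\delta$-neighborhood of $x$ lies in $C_\pi$. Points of $H_\nu$ satisfy (6) with $\theta=\ell_\nu$ and $[s,s']$ the life of $\nu$. The inclusion $C_\nu\subseteq H_\nu$ is immediate.

(iii) and (iv). For (iii), let $\pi$ be the parent of $\nu$, let $[s,s']$ be the life of $\nu$, and put $\theta=\psi_\nu(x)$. For the first claim of (iv), put $s=s'=t$ and $\theta=(|e|-h)^+$. In both cases (6) holds, $s$ and $s'$ lie in $I_{\pi'}$ for every node $\pi'$ from the root to $\pi$, and

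$$t-2s+A\theta\le f(x).\tag{8}$$

If $\psi_{\rm root}(x)>0$, then (6) gives $\theta\ge\psi_{\rm root}(x)+s$. As $s\ge0.9$, the left side of (8) would exceed the root terrace. Hence $\psi_{\rm root}(x)=0$.

Suppose that $\psi_{\pi'}(x)=0$ for a node $\pi'$ of this chain. Comparing (8) with its terrace gives

$$\theta\le2(s-t_{\pi'})/A+2h\le10\ell_{\pi'}/A,$$

which is one tenth of the next scale. By (7), $\psi$ also vanishes at $x$ for the next node of the chain. On reaching $\pi$ we get $\theta\le\ell_\nu/10$, which proves both claims.

For the last claim take $s=\min\{t,6\}$ and $\theta=(|e|-h)^+$. The first inequality of (6) and inequality (8) still hold. So $\psi_{\rm root}(x)=0$ and $\theta\le12/A+2h$. □

**Proof of Lemma 4.2.** Suppose that $P$ is active at $x$, and that a non-root node $\nu$ is alive with age $\tau$ and is not in an exit phase. Lemma A.1(iv) and (5) show that the side terms for $\zeta_\nu$ are negative and the cone terms are at most $\ell_\nu/5-\tau$. Thus

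$$\psi_\nu(x)\le(\ell_\nu/5-\tau)^+.\tag{9}$$

(i) The first claim follows from Lemma A.1(ii) and (iii), and the second from (9).

(ii) If $t\le T_k$, the terraces of later nodes are inactive by Lemma A.1(i). So in both cases the pieces omitted from the answer are inactive at $x$, and by continuity near $x$. An active terrace has value at least $-t_\nu\ge-9/2$. Hence $f(x)<-9/2$ would force $P$ to be active and $t>9/2\ge T_k$, making $x$ exposed.

(iii) A node born after leaf $k$ belongs to the subtree of the second child $\mu'$ of some $\pi'$ whose first child leads to leaf $k$. If one of its terraces is active, then $x\in H_{\mu'}$, so the age of $\pi'$ lies in $[2.9\ell_{\pi'},4.7\ell_{\pi'}]$. At that age $\pi'$ is alive and its first child is dead. Thus $\pi'=\pi$, which is (a).

Let $P$ be active. If $\pi$ is the root or is in its exit phase, Lemma A.1(iv) gives (b) or (d). Otherwise $\tau\ge\ell_\pi$, so (9) gives $\psi_\pi(x)=0$. Comparing $P$ with this terrace yields $|e|\le3h+2\tau/A\le3\tau/A$. This implies (b) or (c). □

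**Proof of Proposition 4.1.** Let $B=B(x,\delta)$. It suffices to find $V$ such that, at every point of $B$, some active piece has directional derivative at most $-1$ along $V$.

Call $\pm e_k-h$ the *wall terms* of $P$. A term is *binding* if it attains the maximum in which it occurs; it is then nonnegative. Put $v_k=-2\operatorname{sign}e_k(x)$.

Suppose that a wall term, or a cone term of an active terrace, is binding at a point of $B$, with sign $\sigma$ and index $k$. Then $\sigma e_k\ge h$ at that point. For cone terms this uses $\tau\ge0$, which follows from Lemma A.1(i). Since $e$ differs from $e(x)$ by at most $2\delta$ on $B$, we conclude that

$$\sigma e_k(x)>0,\qquad v_k=-2\sigma.\tag{10}$$

So binding wall terms have derivative at most $-1$ along $(\pm1,v)$, and binding cone terms of active terraces have derivative $0$ along $(-1,v)$.

If $|t-6|\le\delta$ and $|e(x)|\le2h$, then $f(x)<-5$, which is excluded. Two cases remain.

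*Case 1: $t\le-\delta$, or $t<6-\delta$ and $|e(x)|\le2h$.* By Lemma A.1(i), only $P$ is active on $B$. The direction $V=(1,v)$ works.

*Case 2: $t>-\delta$, and either $|e(x)|>2h$ or $t>6+\delta$.* Along $V=(-1,v)$, the derivative of $P$ on $B$ is at most $1-A$ in the first situation and at most $-1$ in the second. An active terrace with no binding side term has derivative at most $-1$.

In both cases $V\in D_\delta(x)$, because $|\gamma|\le5$ and so $v$ points inward near the faces of $X$. We are done unless, in Case 2, there is $x'\in B$ at which every active piece is a terrace with a binding side term.

Let $\nu$ be the node of such a terrace, let $\pi$ be its parent, and put $\ell=\ell_\nu$. For every $\zeta\in Z_\nu$, some side term of $\psi_{\nu,\zeta}$ is nonnegative at $x'$. Otherwise $F_{\nu,\zeta}$ would be active with no binding side term, since the other terms do not depend on $\zeta$.

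We have $x'\in H_\nu$, so $B\subseteq C_\pi$. In particular $D_\delta(x)=\mathbb R^n$, and the terraces of all ancestors of $\nu$ have the form $t+\text{const}$ on $B$. The nonnegative side term shows that $B\cap C_\nu=\emptyset$, so no terrace of a descendant is active on $B$. The sets $H$ of two siblings are separated in time by more than $2\delta$, so no terrace of an unrelated node is active either. It remains to treat $P$ and the terraces of $\nu$, with a direction whose first component is $-1$.

At $x'$ the age $\tau'$ of $\nu$ satisfies $20\ell\le|y'-y_\nu|+\tau'\le3\tau'+\ell+h$. Hence $6\ell\le\tau'<(q+1)\ell$. All times in $B$ therefore lie in $I_\pi$, and Lemma A.1(iv) gives

$$|e|\le\ell/5\quad\text{wherever $P$ is active in }B.\tag{11}$$

*Model D.* Estimate (5) extends to ages up to $(q+1)\ell$, with $12\ell$ in place of $10\ell$. The side term for $\zeta_\nu$ then gives $|e(x')|\ge8\ell$. By (11), $P$ is inactive on $B$.

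Let $\tau$ be the age of $\nu$ at $x$, let $w_k$ be the projection of $(y-y_\nu)_k/\tau$ onto $[-2,2]$, and take $V=(-1,-w)$. Every cone or side term has the form $\sigma((y-y_\nu)_k-\lambda\tau)-a$, with $|\lambda|\le2$ and $a\ge h$. If it is nonnegative somewhere in $B$, then $\sigma((y-y_\nu)_k-\lambda\tau)>0$ at $x$. Its derivative $\sigma(\lambda-w_k)$ is thus nonpositive. The end term decreases, so $V$ works.

*Model R.* Put $k=n-1$. For one sign $\sigma$ we have $19\ell<\sigma(y-y_\nu)_k<22\ell$ throughout $B$. If $\sigma e_k(x)>0$, the only side term that can bind decreases along $(-1,v)$, and this direction works.

Otherwise replace $v_k$ by $0$. The side terms now have derivative $0$. No cone term of index $k$ binds in an active terrace: the sign $\sigma$ is excluded by (10), and the other term is negative. The wall term of index $k$ and sign $\sigma$ is also excluded by (10).

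Wherever $P$ is active in $B$, (11) gives $18\ell<\sigma(\gamma(t)-y_\nu)_k<23\ell$. The quantity $(\gamma(t)-y_\nu)_k$ lies in $[0,5\ell]$ before the exit phase, and is at least $q\ell/4\ge50\ell$ after it. So $\sigma=1$, and the time is interior to the exit phase, where $\gamma_k'=1$. The wall term $-e_k-h$ then has derivative $-1$, and $P$ has derivative at most $1-A$.

In every case $\|V\|\le2\sqrt n$. □
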